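\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ho}{\mathcal{H}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\Ko}{\mathcal{K}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\rf}{\mathbf{r}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Range of One Heat Operator Determines a Diffusion on a Closed Manifold up to Symmetry:\\ Recovering Vector Fields from Symmetrized Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies directed graphs whose edges record where a diffusion on an unobserved closed connected manifold has moved after a fixed, known time. The generator is $\Delta_g+\rf\cdot\nabla$, with smooth coefficients. We prove that the range of the transition operator, regarded only as a set of functions, determines the metric $g$, and determines the vector field $\rf$ up to certain Killing fields. We describe this ambiguity exactly. It is absent when the diffusion has no continuous symmetry.

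Consequently the symmetric matrix $AA^T$, formed from the adjacency matrix $A$, retains the direction of the flow. From this matrix alone we consistently estimate the manifold, its metric, the sampling density and, up to the same ambiguity, the vector field. This requires a diverging average degree and a known compact class of geometries. Senders may have unknown activities, bounded above and below, and the receiving side may be distorted by an unknown well-conditioned linear operator. In this generality the worst-case error is at least of order $1/\log n$. If the distortions are smooth sender and receiver effects from a compact class and $A$ itself is used, the rate is polynomial in the degree. In dimension at least two, every exponent below $1/2$ is then attained for an open dense set of generators. The estimators are not claimed to be computationally efficient.
\end{abstract}

\section{Motivation}

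Perrault-Joncas and Meil\u{a} \cite{PM} proposed to explain a directed graph by three objects: a manifold, a density from which the nodes are drawn, and a vector field that orients the edges. They asked whether all three can be recovered from the graph. Their method compares two renormalizations of the affinity matrix in the limit where the diffusion time $\epsilon$ tends to zero. Other continuum theories for directed graphs use the same limit \cite{THJ,HSJ,YCO,DBK}.

In many applications this limit is not available. The job transitions analyzed in \cite{PM} are recorded once per quarter, and surveying more people does not shorten the quarter. Edge frequencies also reflect things other than transport. Some nodes are more active or more popular than others \cite{HRH}, and destinations can be recorded wrongly. Such effects make a graph asymmetric even if there is no vector field, so one may doubt that the field can be separated from them.

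A common response is to replace the adjacency matrix $A$ by a symmetric matrix such as $AA^T$, which counts the targets that two nodes share. This is usually understood as giving up the directional information, and the short-time expansion supports that view. If $L=\Delta+\rf\cdot\nabla$ and $\rf$ is divergence free, then $e^{\epsilon L}e^{\epsilon L^*}=I+2\epsilon\Delta+O(\epsilon^2)$ on smooth functions, and $\rf$ has cancelled.

We show that, for a smooth diffusion on a closed manifold and any fixed $\epsilon$, the information is still there. The reason is a rigidity property of parabolic equations: the \emph{set of functions} $e^{\epsilon L}(L^2)$ determines $L$, up to Killing fields that come from symmetries of the diffusion. This set can be read from $e^{\epsilon L}e^{\epsilon L^*}$. It does not change when an invertible operator acts on the receiving side. It does change under sender effects, but in a way that no other diffusion can imitate.

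Section \ref{sec:model} defines the model and Section \ref{sec:rigid} states the rigidity theorem. Section \ref{sec:recovery} derives estimators from it. Section \ref{sec:examples} gives examples, and Section \ref{sec:discussion} relates the results to earlier work. The proofs are in the Appendix.

\section{Model and Problem Definition}\label{sec:model}

Throughout, $\M$ is a smooth, closed, connected manifold of dimension $d\ge1$. A \emph{generator} is an operator
\[
L=\Delta_g+\rf\cdot\nabla ,
\]
where $g$ is a smooth Riemannian metric and $\rf$ is a smooth tangent vector field. We identify vector fields with first-order operators. Replacing $(g,\rf)$ by $(g/\epsilon,\epsilon\rf)$, we take the observation time to be $1$. If $\epsilon$ is unknown, our results apply to this rescaled pair.

A \emph{geometry} is a tuple $\theta=(\M,g,\rf,\mu)$, where $\mu$ is a probability measure with a smooth positive density. We write $h(x,y)=h_x(y)$ for the transition density with respect to $\mu$, so that $e^L\phi(x)=\int h(x,y)\phi(y)\,\mu(dy)$.

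\subsection{Choice of Kernel}\label{sec:kernel}

The nodes $\omega_1,\dots,\omega_n$ are drawn independently from an arbitrary probability space $\Omega$. A node has a position $x(\omega)\in\M$ with law $\mu$, and an activity $\alpha(\omega)\in[B^{-1},B]$, where $B$ is a constant. The receiving side is described by a linear operator $R:L^2(\Omega)\to L^2(\mu)$ with
\[
B^{-1}I\le RR^*\le BI .
\]
The affinity is a measurable kernel, assumed to satisfy $0\le k\le B$, with
\begin{equation}\label{eq:kernel}
k(\omega,\cdot)=\alpha(\omega)\,R^*h_{x(\omega)} .
\end{equation}
Given the nodes, the entries $A_{ij}$, $i\ne j$, are independent Bernoulli variables with means $\rho_nk(\omega_i,\omega_j)$, and $A_{ii}=0$. The sparsity $\rho_n\le1/B$ is known, and the average degree is of order $n\rho_n$.

The simplest instance is
\begin{equation}\label{eq:effects}
k(x,y)=\alpha(x)\,h(x,y)\,\beta(y),
\end{equation}
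where $\Omega=\M$ and $R$ is multiplication by a popularity $\beta$. A suitable $\beta$ turns $h$ into the transition density with respect to volume. At a short time $\epsilon$, that density is to first order a Gaussian times $1+\frac12\rf\cdot(y-x)$, which is the kernel of \cite{PM}.

Model \eqref{eq:kernel} also allows node effects that are not functions of position, and an unknown measure-preserving relabeling of the receivers. It allows each destination to be replaced, with a fixed probability less than $1/2$, by the output of an unknown Markov kernel that preserves $\mu$.

\subsection{From kernel to function space}

The population version of $AA^T$ is
\begin{equation}\label{eq:gram}
\int k(\omega,\cdot)\,k(\omega',\cdot)=\alpha(\omega)\alpha(\omega')\,\Gamma_{\theta,W}\big(x(\omega),x(\omega')\big),
\end{equation}
where $W=RR^*$ and $\Gamma_{\theta,W}(x,x')=\ip{Wh_x}{h_{x'}}_{L^2(\mu)}$. The values, eigenvalues and eigenfunctions of $\Gamma_{\theta,W}$ all depend on the unknown $W$. Its reproducing kernel Hilbert space, as a set, does not. That set is
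\[
\Ho(L)=\{e^L\phi:\ \phi\in L^2(\M)\},
\]
and it is also independent of $\mu$. The problem is therefore to decide how much of $L$ is determined by $\Ho(L)$, when this set is known only up to multiplication by a positive function.

\section{Rigidity of the Range}\label{sec:rigid}

One ambiguity cannot be avoided. If a Killing field $K$ commutes with a generator $L_0$, then $e^{L_0+K}=e^{L_0}e^K$, and the flow $e^K$ can be absorbed into $R$. We say that $L_1$ and $L_2$ are \emph{equal up to symmetry}, and write $L_1\sim L_2$, if
\[
L_1=L_0+K_1,\qquad L_2=L_0+K_2
\]
for some generator $L_0$ and some Killing fields $K_1,K_2$ of its metric that commute with $L_0$. Our main result says that there is no other ambiguity.

\begin{theorem}\label{thm:main}
Let $L_j=\Delta_{g_j}+\rf_j\cdot\nabla$, $j=1,2$, be generators on a closed connected manifold, and let $\alpha$ be a smooth positive function. Then
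\[
\Ho(L_1)=\alpha\,\Ho(L_2)
\quad\Longleftrightarrow\quad
\alpha\text{ is constant and }L_1\sim L_2 .
\]
In that case $g_1=g_2$. If moreover no nonzero Killing field commutes with $L_1$, then $\rf_1=\rf_2$.
\end{theorem}

The theorem does not assume reversibility, analyticity or a small drift. Its last hypothesis holds for every vector field when the metric has a finite isometry group, for instance for every metric on an orientable surface of genus at least two.

A bounded operator $T$ has the same range as $(TT^*)^{1/2}$, so the following is immediate.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, let $W_1,W_2$ be bounded, positive, invertible operators on $L^2(\mu)$. If
\[
e^{L_1}W_1e^{L_1^*}=\alpha\,e^{L_2}W_2e^{L_2^*}\alpha ,
\]
then $\alpha$ is constant and $L_1\sim L_2$.
\end{corollary}

The proof of Theorem \ref{thm:main}, in Appendix \ref{app:main}, has three parts.

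First, the leading $N$ left singular functions of $e^LR$ have asymptotically the least possible total Dirichlet energy, whatever $\rf$ and the invertible operator $R$ may be. This identifies $g$.

Second, $L$ is nearly triangular in the basis of singular functions, in a sense that depends only on the set $\Ho(L)$. So the difference of two operators with the same range is a nearly triangular first-order operator. Its leading part is antisymmetric, and hence nearly diagonal, which forces it to be a Killing field. A similar argument shows that a nearly triangular multiplication operator is constant.

Third, the nearly triangular first-order operators therefore form a finite-dimensional Lie algebra. Averaging over the corresponding group of isometries produces $L_0$.

\section{The recovery algorithm}\label{sec:recovery}

A \emph{compact class} is a finite union of sets of parameters, each defined on one manifold and compact in the $C^\infty$ topology. The manifolds may have different dimensions. Let $\Theta$ be a compact class of geometries. For $\theta\in\Theta$, let $[\theta]$ be the set of $\theta'\in\Theta$ for which some diffeomorphism $\psi:\M\to\M'$ satisfies
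\[
\psi^*g'=g,\qquad \psi^*\mu'=\mu,\qquad \psi^*L'\sim L .
\]
We compare matrices in the cut norm
\[
\|N\|_\square=n^{-2}\max_{u,v\in[-1,1]^n}|u^TNv| .
\]
We compare measures in a Sobolev norm $\|\cdot\|_*$ of order $-m$, fixed on each manifold, where the integer $m$ exceeds $1+d/2$ for every dimension $d$ in the class. The empirical measure of $z_1,\dots,z_n$ is written $\mu_z$.

\medskip
\noindent\textbf{Algorithm 1 (Embedding from shared targets).}
\begin{enumerate}
\item Form $S=AA^T/(n\rho_n^2)$.
\item Over $\theta'\in\Theta$, operators $B^{-1}I\le W'\le BI$, positions $z_i\in\M'$ and activities $b_i\in[B^{-1},B]$, minimize to within $1/n$
\[
\big\|S-\big(b_ib_j\Gamma_{\theta',W'}(z_i,z_j)\big)_{ij}\big\|_\square+\|\mu_z-\mu'\|_* .
\]
\item Return the geometry $\hat\theta$ and the positions $\hat z_i$.
\end{enumerate}

\begin{theorem}\label{thm:cons}
Let the graph follow a fixed model \eqref{eq:kernel} whose geometry $\theta$ lies in the compact class $\Theta$, and let $n\rho_n\to\infty$. Then $\hat\theta$ converges in probability to the set $[\theta]$ in the $C^\infty$ topology. Moreover, with $x_i=x(\omega_i)$,
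\[
n^{-2}\sum_{i,j}\big|\mathrm{dist}_{\hat g}(\hat z_i,\hat z_j)-\mathrm{dist}_g(x_i,x_j)\big|\to0\quad\text{in probability.}
\]
\end{theorem}

Taking a class with two elements gives an identifiability statement that involves no class at all. If two models \eqref{eq:kernel} with a common sparsity, $n\rho_n\to\infty$, give $AA^T$ the same law for all $n$, then their geometries agree up to isometry and $\sim$.

When $R$ is unrestricted, the convergence is necessarily slow in the worst case.

\begin{proposition}\label{prop:log}
Fix $(\M,g)$, take $B$ large enough, and let $\eta_n=1/(8\log n)$. For all large $n$ there are two models \eqref{eq:kernel} with $\rf=0$ and with metrics $g$ and $g/(1+\eta_n)$, such that the total variation distance between the two laws of $A$ tends to zero.
\end{proposition}

The two volumes differ by an amount of order $1/\log n$, so even the volume cannot be estimated uniformly at a better rate.

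\subsection{Smooth sender and receiver effects}

Model \eqref{eq:effects} is much better behaved. Let $(\theta,\alpha,\beta)$ range over a compact class, with $\alpha,\beta$ smooth and positive. Replace the criterion of Algorithm 1 by
\begin{equation}\label{eq:crit}
\big\|A/\rho_n-\big(k'(z_i,z_j)\big)_{ij}\big\|_\square+\|\mu_z-\mu'\|_* ,
\end{equation}
where $k'$ is the kernel \eqref{eq:effects} of a candidate from the class.

\begin{theorem}\label{thm:rate}
Let the graph follow model \eqref{eq:effects} with parameters in the given compact class, let $n\rho_n\to\infty$, and minimize \eqref{eq:crit} to within $1/n$.
\begin{enumerate}
\item[(a)] There is $\gamma>0$, depending on the true parameters and on the class, with the following property. With probability tending to one there are a diffeomorphism $\psi:\M\to\hat\M$ and a generator $\tilde L\sim L$ such that, for every $s$,
\[
\|\psi^*\hat L-\tilde L\|_{C^s}+\|\psi^*\hat\mu-\mu\|_{C^s}=O_P\big((n\rho_n)^{-\gamma}\big).
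\]
\item[(b)] If $d\ge2$, there is a $C^\infty$-open and dense set of generators $L$ on $\M$ for which (a) holds with $\tilde L=L$ and every $\gamma<1/2$.
\end{enumerate}
\end{theorem}

Here the norm of a differential operator is that of its coefficients, and the norm of a measure is that of its density. For dense graphs the generic rate is thus arbitrarily close to $n^{-1/2}$, although the singular values of $e^L$ decay faster than any power.

\section{Examples}\label{sec:examples}

\paragraph{A latitudinal flow.} One experiment in \cite{PM} uses a sphere with a field tangent to the circles of latitude. On the round sphere, let $\rf=v\,\partial_\varphi$, where $\varphi$ is the longitude and the angular velocity $v$ is a nonconstant function of latitude. The Killing fields commuting with any generator of this form are the multiples of $\partial_\varphi$. Hence $AA^T$ determines $v$ up to an additive constant. If the metric is perturbed so that it has no Killing field, all of $\rf$ is determined, including its sign.

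\paragraph{Matched senders and receivers.} Suppose that $e^{L_1}=\alpha e^{L_2}\beta$ with $\alpha,\beta$ smooth and positive. Theorem \ref{thm:main} shows that $\alpha$ is constant and $L_j=L_0+K_j$. Cancelling the injective operator $e^{L_0}$ gives $e^{K_1}=e^{K_2}\alpha\beta$. Applying this to the constant function gives $\alpha\beta=1$. So the node effects are identified up to a constant, and the two Killing fields have the same time-one flow.

\paragraph{An open manifold.} On $\RR$ the Ornstein--Uhlenbeck kernel is proportional to $\exp(-(y-ax)^2/2v)$ with $0<a<1$. This equals $\alpha(x)\beta(y)\exp(-a(y-x)^2/2v)$ for suitable positive $\alpha,\beta$. Without compactness, and without bounds on the node effects, these effects can therefore absorb an entire vector field.

\section{Discussion}\label{sec:discussion}

The generative model and the recovery question come from \cite{PM}, which builds on diffusion maps \cite{CL}. That paper and \cite{THJ,HSJ,YCO,DBK} obtain a differential operator from a kernel that shrinks to the diagonal, and obtain the drift from the asymmetry of the kernel. In Theorem \ref{thm:cons} the kernel does not shrink and the matrix used is symmetric. Heat kernel embeddings \cite{BBG} concern the Laplacian without drift, and recover the metric as the time tends to zero.

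The closest results at a fixed time concern diffusions observed at low frequency. There the state space is known and the data determine $e^L$ itself. The possible failure of $e^L$ to determine $L$ is called aliasing \cite{HSa}, and reversibility excludes it \cite{HSc}. Gobet, Hoffmann and Rei{\ss} \cite{GHR} obtain optimal rates in dimension one. Nickl \cite{Nickl} treats reversible reflected diffusions in higher dimensions, with logarithmic stability in general and H\"older stability under a condition on the first eigenfunctions. Theorem \ref{thm:main} starts from much less, since it is given no eigenvalue, no eigenfunction and no transition probability. The range of the heat operator has been described explicitly on compact groups and symmetric spaces through the Segal--Bargmann transform \cite{Hall,Stenzel}. We know of no earlier result that recovers a general diffusion from this range.

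Several tools in the proofs are borrowed. Lemma \ref{lem:sing} combines the Dirichlet quotient method of Agmon and Nirenberg \cite{AN} with the evolution of volume elements used in the theory of attractors \cite{CFT}. The eigenvalue asymptotics rederived there are classical and go back to Keldysh; see \cite{GK}. Lemma \ref{lem:space} uses Peetre's $K$-functional \cite{BL}. The proof of Theorem \ref{thm:rate} uses the commutation of $L$ with $e^L$, as do the moment conditions of \cite{HSc}, and a finite-dimensional reduction to the {\L}ojasiewicz inequality in the manner of \cite{Simon}. Estimation in cut norm is standard for graphons \cite{KV}.

We do not treat boundaries or nonsmooth coefficients. The exponent in Theorem \ref{thm:rate}(a) is not explicit, and we do not claim that the dependence on the degree in (b) is optimal for sparse graphs. Both estimators require a nonconvex minimization, and finding an efficient substitute remains open.

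\appendix

\section{Standard facts}

An \emph{elliptic operator} will mean $L=\Delta_g+\rf\cdot\nabla+c$ with real smooth coefficients, and $\Ho(L)$ is defined as before. Inner products and adjoints refer to $L^2(\mu)$ for a fixed smooth positive measure $\mu$. Let $H$ be the self-adjoint operator of the form $\int|\nabla\phi|_g^2\,d\mu$, with orthonormal eigenfunctions $e_k$ and eigenvalues $\lambda_1\le\lambda_2\le\cdots$. By Weyl's law, $\lambda_k$ is asymptotic to a positive multiple of $k^{2/d}$. Fix a smooth function $f$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$ and decreases strictly in between.

\begin{enumerate}
\item[(F1)] The semigroup $e^{tL}$ is holomorphic and has a smooth positive kernel. As $t\to0$, $(4\pi t)^{d/2}\operatorname{tr}e^{tL}\to\mathrm{vol}_g(\M)$ \cite{BGV}. Analyticity in $t$ makes $e^{tL}$ injective, even on distributions. Applied to $L^*$, this shows that $\Ho(L)$ is dense in $C^\infty(\M)$. In particular, finitely many elements of $\Ho(L)$ embed $\M$, and finitely many have $2$-jets that span at every point.

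\item[(F2)] (Krein--Rutman.) $L$ has an algebraically simple real eigenvalue $\kappa$ with a positive eigenfunction $\phi_0$. All other eigenvalues have smaller real part and have no positive eigenfunction. The operator $L^\natural=\phi_0^{-1}L\phi_0-\kappa$ is a generator. If $L$ is a generator, then $\kappa=0$ and $\phi_0=1$.

\item[(F3)] (Semiclassical calculus \cite{Zworski}.) As $\hbar\to0$, $f(\hbar^2H)$ is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $f(|\xi|_g^2)$. An operator $Z$ of this kind with principal symbol $\sigma$ satisfies
\[
(2\pi\hbar)^d\|Z\|_\HS^2\to\int_{T^*\M}|\sigma|^2 .
\]
Conjugation by a diffeomorphism, possibly with a smooth positive weight, transforms the symbol by the cotangent lift. Conjugation by $e^{ic/\hbar}$, with $c$ real and smooth, replaces $\xi$ by $\xi-dc$.

\item[(F4)] (Duhamel's formula, elliptic regularity and analytic perturbation theory \cite{Kato}.) On a $C^\infty$-compact set of elliptic operators, the kernel of $e^L$ and the coefficients of $L^\natural$, measured in $C^s$, are Lipschitz functions of $L$, measured in some $C^{s'}$. Along finite-dimensional affine families of elliptic operators, the kernel is real-analytic with values in $C^s(\M\times\M)$.
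\end{enumerate}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{The singular functions determine the metric}

Let $L$ be elliptic, let $R$ be bounded and invertible on $L^2(\mu)$, and put $P=e^LR$. This operator is compact and injective with dense range. So there are orthonormal bases $(u_k)$, $(v_k)$ and numbers $s_1\ge s_2\ge\dots>0$ with $Pv_k=s_ku_k$. The $u_k$ are smooth. Set
\[
a_k=-\log s_k,\qquad \Lambda_N=\sum_{k\le N}\lambda_k,\qquad F_\lambda=\sum_kf(a_k/\lambda)\,u_k\otimes u_k .
\]

\begin{lemma}\label{lem:sing}
As $k,N,\lambda\to\infty$:
\begin{enumerate}
\item[(i)] $a_k/\lambda_k\to1$;
\item[(ii)] $\sum_{k\le N}\ip{Hu_k}{u_k}=(1+o(1))\Lambda_N$;
\item[(iii)] $\|F_\lambda-f(H/\lambda)\|_\HS=o(\lambda^{d/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $L=-H+Y$, where $Y$ is real and of order at most one. For real $\phi$ we have $\|Y\phi\|^2\le C(\ip{H\phi}{\phi}+\|\phi\|^2)$, and integration by parts gives $|\ip{Y\phi}{\phi}|\le C\|\phi\|^2$.

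\emph{Evolution of a subspace.} Let $V_0\subset L^2$ have dimension $N$. Let $V_t=e^{tL}V_0$, with orthogonal projection $\Pi_t$. For $t>0$ put $E(t)=\operatorname{tr}(\Pi_tH\Pi_t)$. By Ky Fan's principle, $E(t)\ge\Lambda_N$. Let $e^{J(t)}$ be the factor by which $e^{tL}$ multiplies $N$-dimensional volume on $V_0$.

Take solutions $\phi_i(t)$ of $\phi'=L\phi$ that form a basis of $V_t$, with Gram matrix $G$. Then $J=\frac12\log\det G+\mathrm{const}$ and $E=\operatorname{tr}\big(G^{-1}(\ip{H\phi_i}{\phi_j})_{ij}\big)$. At any given $t>0$ we may assume $G=I$. Differentiation then gives
\begin{align}
J'&=\sum_i\ip{L\phi_i}{\phi_i}=-E+O(N),\label{eq:J}\\
E'&=2\sum_i\ip{\Pi_t^\perp H\phi_i}{\Pi_t^\perp(-H+Y)\phi_i}\le\frac12\sum_i\|Y\phi_i\|^2\le C(E+N).\label{eq:E}
\end{align}
The constants do not depend on $N$ or $V_0$. The function $J$ is continuous at $0$, with $J(0)=0$.

\emph{Proof of (i).} The operator $R$ changes each $a_k$ by $O(1)$, so we may take $R=I$. Let $\sigma_1\le\sigma_2\le\cdots$ be the real parts of the eigenvalues of $-L$, with algebraic multiplicity. The maximum of $J(1)$ over $V_0$ is $-\sum_{k\le N}a_k$. Weyl's inequality between eigenvalues and singular values \cite{GK}, together with \eqref{eq:J}, yields
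\begin{equation}\label{eq:major}
\sum_{k\le N}\sigma_k\ \ge\ \sum_{k\le N}a_k\ \ge\ \sum_{k\le N}(\lambda_k-C)\qquad\text{for all }N .
\end{equation}
Lidskii's theorem, and the majorization \eqref{eq:major} applied to the exponential function, give
\[
\operatorname{tr}e^{tL}\le\sum_ke^{-t\sigma_k}\le e^{Ct}\sum_ke^{-t\lambda_k}.
\]
By (F1) the two outer terms have the same asymptotics as $t\to0$. Karamata's theorem gives $\sigma_k/\lambda_k\to1$. Hence $\sum_{k\le N}a_k=(1+o(1))\Lambda_N$ by \eqref{eq:major}. Since $(a_k)$ is monotone, (i) follows.

\emph{Proof of (ii).} Return to general $R$ and take $V_0=R\operatorname{span}(v_1,\dots,v_N)$. Then $V_1=\operatorname{span}(u_1,\dots,u_N)$ and $J(1)=-\sum_{k\le N}a_k+O(N)$. Since $N=o(\Lambda_N)$, part (i) and \eqref{eq:J} give
\[
\int_0^1(E(t)-\Lambda_N)\,dt=o(\Lambda_N).
\]
The integrand is nonnegative. So for fixed $\eta\in(0,1)$ there is a time $t_N\in[1-\eta,1]$ with $E(t_N)=(1+o(1))\Lambda_N$. By \eqref{eq:E}, $\limsup_N E(1)/\Lambda_N\le e^{C\eta}$. Let $\eta\to0$.

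\emph{Proof of (iii).} Put $w_j=\|\Pi_1e_j\|^2\in[0,1]$, so that $\sum_jw_j=N$. Then
\[
E(1)-\Lambda_N=\sum_{j\le N}(1-w_j)(\lambda_N-\lambda_j)+\sum_{j>N}w_j(\lambda_j-\lambda_N).
\]
The left side is $o(N\lambda_N)$. For large $N$ and $j\le(1-\eta)N$ we have $\lambda_N-\lambda_j\ge c_\eta\lambda_N$. Hence $\sum_{j\le N}(1-w_j)\le\eta N+o(N)$ for every $\eta>0$, and this sum is $o(N)$.

Twice this sum is the squared Hilbert--Schmidt distance between the projections on the first $N$ functions $u_k$ and on the first $N$ functions $e_k$. By (i), the projections on $\operatorname{span}\{u_k:a_k\le\lambda\}$ and $\operatorname{span}\{e_k:\lambda_k\le\lambda\}$ therefore differ by $o(\lambda^{d/4})$. Finally use $f(a/\lambda)=-\int_1^2f'(s)\mathbf 1_{\{a\le s\lambda\}}\,ds$.
\end{proof}

\begin{lemma}\label{lem:metric}
Elliptic operators with $\Ho(L_1)=\Ho(L_2)$ have the same metric, and $e^{L_1}=e^{L_2}R$ for a bounded invertible $R$.
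\end{lemma}

\begin{proof}
The map $R=(e^{L_2})^{-1}e^{L_1}$ is a bijection of $L^2$ with closed graph, so it is bounded and invertible. Apply Lemma \ref{lem:sing}(iii) to both expressions for $P=e^{L_1}=e^{L_2}R$. This gives $\|f(H_1/\lambda)-f(H_2/\lambda)\|_\HS=o(\lambda^{d/4})$. By (F3) with $\hbar=\lambda^{-1/2}$, we have $f(|\xi|^2_{g_1})=f(|\xi|^2_{g_2})$. So the two metrics have the same unit balls.
\end{proof}

\subsection{A space preserved by every operator with a given range}

From now on $P=e^L$. Write $\phi_k=\ip{\phi}{u_k}$ and $D_{jk}=\ip{Du_k}{u_j}$. Define the Fr\'echet space
\[
\So(L)=\Big\{\phi\in L^2:\ |\phi|_m:=\sup_k k^ms_k^{-1/2}|\phi_k|<\infty\ \text{ for all }m\Big\}.
\]
Since $u_k=Pv_k/s_k$, every Sobolev norm of $u_k$ is $O(s_k^{-1})$. Interpolating with $\|u_k\|=1$, every Sobolev norm is in fact $O(s_k^{-1/2})$. Hence $\So(L)$ embeds continuously in $C^\infty$, and $\sum\phi_ku_k$ converges in $C^\infty$ for $\phi\in\So(L)$.

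\begin{lemma}\label{lem:space}
(i) If $\Ho(L_1)=\Ho(L_2)$, then $\So(L_1)=\So(L_2)$. (ii) $L$ maps $\So(L)$ into itself.
\end{lemma}

\begin{proof}
(i) Let $Q(\lambda,\phi)=\inf_v\big(\|\phi-Pv\|^2+e^{-2\lambda}\|v\|^2\big)$. Minimizing each coordinate separately gives
\[
e^\lambda Q(\lambda,\phi)=\sum_k\frac{s_k^{-1}|\phi_k|^2}{2\cosh(\lambda-a_k)} .
\]
Since $a_k$ grows like $k^{2/d}$, we have $\phi\in\So(L)$ exactly when this is $O(\lambda^{-m})$ as $\lambda\to\infty$ for all $m$. For one direction take $\lambda=a_k$. For the other, split the sum at $a_k=\lambda/2$. Replacing $P$ by $PR$, with $R$ invertible, changes $Q$ by at most a constant factor in each direction. Lemma \ref{lem:metric} now gives (i).

(ii) Lemma \ref{lem:sing}(ii), applied to $L$ and to $L^*$, bounds the $H^1$ norms of $u_k$ and $v_k$ by $Ck^{3/2}$. Since $L$ commutes with $P$ and $v_k$ is smooth,
\[
L_{jk}=\ip{Lu_k}{u_j}=\frac{s_j}{s_k}\ip{Lv_k}{v_j}.
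\]
Both inner products are $O((jk)^{3/2})$. Using the better of the two resulting bounds,
\[
s_j^{-1/2}\,|L_{jk}|\,s_k^{1/2}\le C(jk)^{3/2}e^{-|a_j-a_k|/2}.
\]
Lemma \ref{lem:sing}(i) implies $j\le Ck(1+|a_j-a_k|)^{d/2}$. Therefore
\[
|L\phi|_m\le C_m\sum_kk^{m+3}s_k^{-1/2}|\phi_k|\le C_m'|\phi|_{m+5}.\qedhere
\]
\end{proof}

\subsection{First-order operators that preserve this space}

\begin{lemma}\label{lem:first}
Let $D=X+c$, where $X$ is a smooth real vector field and $c$ is a smooth real function. If $D$ preserves $\So(L)$, then $X$ is a Killing field. If also $X=0$, then $c$ is constant.
\end{lemma}

\begin{proof}
By the closed graph theorem, $|D\phi|_1\le C|\phi|_m$ for some $m$. Taking $\phi=u_k$ gives
\begin{equation}\label{eq:tri}
|D_{jk}|\le Cj^{-1}k^me^{-(a_j-a_k)/2}.
\end{equation}
Put $f_k=f(a_k/\lambda)$ and consider pairs $j>k$. We have $f_j=f_k=0$ unless $a_k\le2\lambda$, and that condition forces $k=O(\lambda^{d/2})$. If $a_j-a_k\le\lambda^{1/4}$, then $|f_j-f_k|\le C\lambda^{-3/4}$. For the remaining pairs we use \eqref{eq:tri}. This yields
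\begin{equation}\label{eq:band}
\sum_{j>k}(f_j-f_k)^2D_{jk}^2\le C\lambda^{-3/2}\sum_{a_k\le2\lambda}\|Du_k\|^2+C\lambda^Ce^{-\lambda^{1/4}} .
\end{equation}

We use two general observations. First, if $Z$ is symmetric or antisymmetric, then
\begin{equation}\label{eq:half}
\|[F_\lambda,Z]\|_\HS^2=2\sum_{j>k}(f_j-f_k)^2|Z_{jk}|^2 .
\end{equation}
Second, let $Z$ be a skew-adjoint differential operator of order at most one, possibly depending on $\lambda$. Since $F_\lambda$ has finite rank and smooth range, differentiation in $t$ gives $\|e^{tZ}F_\lambda e^{-tZ}-F_\lambda\|_\HS\le|t|\,\|[F_\lambda,Z]\|_\HS$. If $\|[F_\lambda,Z]\|_\HS=o(\lambda^{d/4})$, Lemma \ref{lem:sing}(iii) therefore gives, for each fixed $t$,
\begin{equation}\label{eq:inv}
\|e^{tZ}f(H/\lambda)e^{-tZ}-f(H/\lambda)\|_\HS=o(\lambda^{d/4}).
\end{equation}

\emph{The vector field.} Write $D=Z+c'$, where $Z=X+\frac12\operatorname{div}_\mu X$ is skew-adjoint and $c'$ is a function. By Lemma \ref{lem:sing}(i) and (ii), the right side of \eqref{eq:band} is $O(\lambda^{-3/2}\lambda^{1+d/2})=o(\lambda^{d/2})$. The commutator $[f(H/\lambda),c']$ has zero principal symbol. So $\|[F_\lambda,c']\|_\HS=o(\lambda^{d/4})$ by (F3) and Lemma \ref{lem:sing}(iii).

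Since $Z_{jk}=D_{jk}-c'_{jk}$, identity \eqref{eq:half} gives $\|[F_\lambda,Z]\|_\HS=o(\lambda^{d/4})$, and \eqref{eq:inv} holds. Now $e^{tZ}$ is composition with the flow of $X$, times a positive weight. By (F3), the cotangent lift of this flow preserves $f(|\xi|_g^2)$. Thus $X$ is a Killing field.

\emph{The function.} Suppose $D=c$. Now $\|Du_k\|\le C$, so \eqref{eq:band} and \eqref{eq:half} give $\|[F_\lambda,c]\|_\HS^2=O(\lambda^{d/2-3/2})$. Hence \eqref{eq:inv} holds for $Z=i\sqrt\lambda\,c$ and $t=1$. By (F3), $f(|\xi-dc|_g^2)=f(|\xi|_g^2)$ on $T^*\M$. Therefore $dc=0$.
\end{proof}

\subsection{Conclusion of the proof}

If $L_j=L_0+K_j$ as in the definition of $\sim$, then $e^{L_j}=e^{L_0}e^{K_j}$ and $e^{K_j}$ is invertible. So both ranges equal $\Ho(L_0)$.

Conversely, suppose $\Ho(L_1)=\alpha\Ho(L_2)$. The right side is $\Ho(L_2')$ for the elliptic operator $L_2'=\alpha L_2\alpha^{-1}$. By Lemmas \ref{lem:metric} and \ref{lem:space}, $L_1$ and $L_2'$ have the same metric $g$ and preserve the same space $\So$.

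Let $\mathfrak a$ be the Lie algebra of smooth real differential operators of order at most one that preserve $\So$. It contains the constants and $L_2'-L_1$. By Lemma \ref{lem:first}, the map $K+c\mapsto K$ identifies $\mathfrak a/\RR$ with a Lie algebra $\mathfrak g$ of Killing fields. In particular $\mathfrak a$ is finite-dimensional.

Killing fields commute with $\Delta_g$. So for $K+c\in\mathfrak a$,
\[
[L_1,K+c]=\big([\rf_1,K]+2\nabla c\big)+L_1c .
\]
This operator has order at most one and preserves $\So$, so $\operatorname{ad}L_1$ acts on $\mathfrak a$. It annihilates the constants. The induced map on $\mathfrak g$ is antisymmetric for the $L^2(\mathrm{vol}_g)$ inner product. Indeed, $\int g(\nabla c,K)\,d\mathrm{vol}_g=0$ because $K$ is divergence free. Also $\int g([\rf_1,K],K)\,d\mathrm{vol}_g=0$, because the Lie derivative along $K$ is antisymmetric and annihilates $K$. Hence $\operatorname{ad}L_1$ has purely imaginary spectrum on $\mathfrak a$.

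The map $K+c\mapsto c$ intertwines $\operatorname{ad}L_1$ with $L_1$. Its image is therefore a finite-dimensional $L_1$-invariant space on which $L_1$ has purely imaginary spectrum. By (F2) this space consists of constants. We conclude that
\[
\mathfrak a=\mathfrak g\oplus\RR,\qquad [\rf_1,\mathfrak g]\subset\mathfrak g .
\]
In particular $L_2'1=(L_2'-L_1)1$ is constant, so $\alpha^{-1}$ is a positive eigenfunction of $L_2$. By (F2), $\alpha$ is constant. Hence $L_2'=L_2$ and $\rf_2-\rf_1\in\mathfrak g$.

Since $[\rf_1,\mathfrak g]\subset\mathfrak g$, the flows of $\mathfrak g$ preserve the finite-dimensional affine space $\rf_1+\mathfrak g$. So does the closure of the group they generate, which is a compact group of isometries. Let $\rf_0\in\rf_1+\mathfrak g$ be the Haar average of $\rf_1$ over this group. Then $L_0=\Delta_g+\rf_0\cdot\nabla$ commutes with $\mathfrak g$, and $K_j=\rf_j-\rf_0$ lies in $\mathfrak g$. Thus $L_1\sim L_2$.

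Finally suppose $K_1\ne K_2$. If $K_1\neq0$, it is a nonzero Killing field commuting with $L_1$. If $K_1=0$, then $K_2$ is such a field. This proves the last assertion. \qed

\section{Proofs of Theorem \ref{thm:cons} and Proposition \ref{prop:log}}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
\emph{The criterion is small at the truth.} Let $\bar A$ have entries $k(\omega_i,\omega_j)$ off the diagonal and zero on it. Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors give
\begin{equation}\label{eq:cut}
\|A/\rho_n-\bar A\|_\square=O_P\big((n\rho_n)^{-1/2}\big).
\end{equation}
For $u\in[-1,1]^n$ let $y=n^{-1}(A/\rho_n-\bar A)^Tu$. We use $\ell^p$ norms for the uniform probability on $\{1,\dots,n\}$. Then $\|y\|_1$ is bounded by \eqref{eq:cut}. Also $|y_j|\le B+(n\rho_n)^{-1}\sum_iA_{ij}$, and the right side has bounded fourth moment. Hence $\|y\|_2\le\|y\|_1^{1/3}\|y\|_4^{2/3}\to0$ in probability, uniformly in $u$. It follows that $\|S-\bar A\bar A^T/n\|_\square\to0$ in probability.

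By \eqref{eq:gram}, each entry of $\bar A\bar A^T/n$ differs from $\alpha_i\alpha_j\Gamma(x_i,x_j)$ by $O(n^{-1/2})$ in mean absolute value, where $\alpha_i=\alpha(\omega_i)$ and $\Gamma=\Gamma_{\theta,RR^*}$. Also $\mathbb E\|\mu_x-\mu\|_*^2=O(1/n)$. So the criterion tends to zero in probability at the truth, and therefore at the estimate.

\emph{Compactness.} It suffices to consider a deterministic sequence along which both criteria tend to zero, and to find a subsequence that satisfies the conclusions. Pass to a subsequence along which
\begin{itemize}
\item $\hat\theta$ converges to some $\theta'$ on a fixed manifold $\M'$;
\item the fitted kernels $\Gamma_{\hat\theta,\hat W}$, which are bounded and uniformly Lipschitz, converge uniformly to a kernel $\Gamma'$;
\item the empirical measure of $(x_i,\alpha_i,\hat z_i,\hat b_i)$ converges weakly to a measure $\pi$.
\end{itemize}
The $x$ and $z$ marginals of $\pi$ are $\mu$ and $\mu'$. So the compact set $\operatorname{supp}\pi$ projects onto both manifolds. Testing the cut norm against continuous functions gives
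\begin{equation}\label{eq:same}
\alpha\tilde\alpha\,\Gamma(x,\tilde x)=b\tilde b\,\Gamma'(z,\tilde z)
\end{equation}
for all $(x,\alpha,z,b)$ and $(\tilde x,\tilde\alpha,\tilde z,\tilde b)$ in $\operatorname{supp}\pi$.

In the order of positive definite kernels, $B^{-1}\Gamma_{\theta',I}\le\Gamma'\le B\Gamma_{\theta',I}$. By Aronszajn's inclusion theorem \cite{Aron}, the reproducing kernel space of $\Gamma'$ is the set $\Ho(L')$. That of $\Gamma$ is $\Ho(L)$. So \eqref{eq:same} implies that, as spaces of functions on $\operatorname{supp}\pi$,
\[
\{\alpha\,\phi(x):\phi\in\Ho(L)\}=\{b\,\phi'(z):\phi'\in\Ho(L')\}.
\]
Taking $\phi'=1$ shows that $b/\alpha=w(x)$ for a smooth positive function $w$. Next take for $\phi'$ the coordinates of an embedding of $\M'$, as (F1) allows. This shows that $z=\psi(x)$ on $\operatorname{supp}\pi$ for a smooth map $\psi$. By symmetry $x$ is a smooth function of $z$, so $\psi$ is a diffeomorphism.

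Thus $\psi^*\mu'=\mu$ and $\Ho(L)=w\,\Ho(\psi^*L')$. Theorem \ref{thm:main} gives $\theta'\in[\theta]$ and shows that $\psi$ is an isometry. The statement about distances follows from the weak convergence to $\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
Let $\Omega=\M$ and $\alpha=1$, and let $\mu$ be the normalized volume, so that $H=-\Delta_g$. Compare the generator $(1+\eta_n)\Delta_g$, with $R=I$, to the generator $\Delta_g$, with $R=\exp(-\min(\eta_nH,1))$. In the second model $e^{-1}I\le R\le I$.

The two kernels have the same eigenfunction expansion up to the eigenvalue $1/\eta_n=8\log n$. So they differ uniformly by at most
\[
\sum_{\lambda_k>8\log n}e^{-\lambda_k}\|e_k\|_\infty^2\le Cn^{-4}.
\]
In particular both are positive and bounded for large $n$. The two graphs can be coupled to agree with probability at least $1-Cn^{-2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}

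Let $k$ be the true kernel, and let primes denote the estimate. Let $\delta$ be the sum of the values of \eqref{eq:crit} at the truth and at the estimate. By \eqref{eq:cut}, $\delta=O_P((n\rho_n)^{-1/2})$, and
\[
\big\|\big(k(x_i,x_j)-k'(z_i,z_j)\big)_{ij}\big\|_\square+\|\mu_x-\mu\|_*+\|\mu_z-\mu'\|_*\le\delta .
\]
The rest of the argument is deterministic, and we take $\delta$ small. Call a quantity \emph{small} if its $C^s$ norm is at most $C_{s,\eta}\delta^{1-\eta}$ for all $s$ and all $\eta>0$. By interpolation, a function is small if it is bounded in every $C^s$ and is $O(\delta)$ in one negative Sobolev norm.

\subsection{Aligning the manifolds}

By (F1) there is a smooth vector-valued function $\phi$ such that $F(x)=\int k(x,y)\phi(y)\mu(dy)$ embeds $\M$. Put $F'(z)=n^{-1}\sum_jk'(z,z_j)\phi(x_j)$. This map is bounded in every $C^s$, and
\[
n^{-1}\sum_i|F(x_i)-F'(z_i)|\le C\delta .
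\]
As $\delta\to0$, the measure $\mu_z$ gives every ball of a fixed radius a mass bounded below. So $F'(\M')$ lies in an arbitrarily thin tubular neighborhood of $F(\M)$. Composing $F'$ with the nearest point projection and with $F^{-1}$ gives a map $\tau:\M'\to\M$. It is bounded in every $C^s$, and $n^{-1}\sum_i\mathrm{dist}(x_i,\tau(z_i))\le C\delta$.

Let $\varrho(z,\tilde z)=k'(z,\tilde z)-k(\tau z,\tau\tilde z)$. Its matrix at the points $z_i$ has cut norm $O(\delta)$. Replacing $\mu_z$ by $\mu'$, we get for smooth test functions
\[
\Big|\iint\varrho\,(u\otimes v)\,d\mu'd\mu'\Big|\le C\delta\|u\|_{C^m}\|v\|_{C^m},\qquad
\Big|\int u\,d(\tau_*\mu'-\mu)\Big|\le C\delta\|u\|_{C^m}.
\]
Expanding in products of eigenfunctions, the first bound shows that $\varrho$ is $O(\delta)$ in a negative Sobolev norm. So $\varrho$ is small.

By (F1) and compactness of the class, $\mathrm{dist}(z,\tilde z)\le C\|k'(z,\cdot)-k'(\tilde z,\cdot)\|_\infty$. Therefore
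\[
\mathrm{dist}(z,\tilde z)\le C\,\mathrm{dist}(\tau z,\tau\tilde z)+C\|\varrho\|_{C^1}\mathrm{dist}(z,\tilde z),
\]
and $\tau$ is a uniformly bi-Lipschitz embedding. Its image becomes dense as $\delta\to0$, because $\tau_*\mu'\to\mu$. This is impossible for uniformly Lipschitz images of a manifold of lower dimension. So the dimensions agree, and $\tau$ is a diffeomorphism whose inverse $\psi$ is bounded in every $C^s$.

We pull the estimate back by $\psi$ and keep the same notation. The primed parameters now lie in a fixed $C^\infty$-compact set on $\M$, and both $k'-k$ and $\mu'-\mu$ are small.

\subsection{Reduction to finitely many dimensions}

For real differential operators $D,E$ of order at most two, define
\[
\Fo(D,E)=D_xk(x,y)-E_yk(x,y),\qquad \Ko=\ker\Fo .
\]
By (F1), choose $\phi_1,\dots,\phi_l$ such that the functions $F_i=\int k(\cdot,y)\phi_i(y)\mu(dy)$ have spanning $2$-jets. The coefficients of $D$ are then linear combinations, with fixed smooth coefficients, of the functions
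\[
DF_i=\int\Fo(D,E)(\cdot,y)\,\phi_i(y)\,\mu(dy)+\int E_yk(\cdot,y)\,\phi_i(y)\,\mu(dy).
\]
Each Sobolev norm of the last term is at most $C\|E\|_{L^2}$. The same argument applies with the two variables exchanged. So for $s\ge1$,
\begin{equation}\label{eq:fred}
\|(D,E)\|_{H^s}\le C_s\big(\|\Fo(D,E)\|_{H^s}+\|(D,E)\|_{L^2}\big).
\end{equation}
The formula for $DF_i$ also shows that $\Ko$ consists of smooth operators. Since $H^s\subset L^2$ is compact, \eqref{eq:fred} implies that $\Ko$ is finite-dimensional and that $\Fo$ has closed range. Hence $(D,E)$ differs from its $L^2$ projection on $\Ko$ by at most $C_s\|\Fo(D,E)\|_{H^s}$ in $H^s$.

The backward and forward equations give $L_xh=L_y^*h$. So $\Ko$ contains $(1,1)$ and $(D_0,E_0)=(\alpha L\alpha^{-1},\beta L^*\beta^{-1})$. The corresponding pair $(D',E')$ for the estimate satisfies $D'_xk'=E'_yk'$. Hence $\Fo(D',E')=(D'_x-E'_y)(k-k')$ is small.

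Let $\Ko_1$ be the space of first components of $\Ko$, and let $\mathcal O\subset\Ko_1$ be the open set of its elliptic elements. We have found $D''\in\Ko_1$ such that $D''-D'$ is small. For small $\delta$ it lies in a fixed compact subset of $\mathcal O$.

\subsection{Proof of part (a)}

Fix $x_0,y_0\in\M$. For a positive kernel $q$ put
\[
\chi(q)(x,y)=\log\frac{q(x,y)\,q(x_0,y_0)}{q(x,y_0)\,q(x_0,y)} .
\]
Two kernels have the same $\chi$ exactly when their ratio is a function of $x$ times a function of $y$. Let $q_D$ be the kernel of $e^D$, and define
\[
\Phi(D)=\|\chi(q_D)-\chi(k)\|_{L^2}^2,\qquad D\in\mathcal O .
\]
By (F4), $\Phi$ is real-analytic, and $\Phi(D_0)=0$. Since $\chi(q_{D'})=\chi(k')$, (F4) also shows that $\Phi(D'')^{1/2}$ is small.

The {\L}ojasiewicz inequality \cite{BM} states that, on a compact subset of the domain, the distance to the nonempty zero set of a real-analytic function $\Phi$ is at most $C|\Phi|^{\gamma_0}$ for some $\gamma_0>0$. So there are $\gamma>0$ and $\tilde D\in\mathcal O$ with $\Phi(\tilde D)=0$ and $\|\tilde D-D'\|_{C^s}\le C_s\delta^{2\gamma}$ for all $s$.

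Put $\tilde L=\tilde D^\natural$. Since $(D')^\natural=L'$, (F4) gives $\|L'-\tilde L\|_{C^s}\le C_s\delta^{2\gamma}$. Since $\Phi(\tilde D)=0$, the operators $e^{\tilde L}$ and $e^L$ differ by smooth positive multipliers on the left and right. Theorem \ref{thm:main} gives $\tilde L\sim L$. This proves (a).

\subsection{Proof of part (b)}

Call $L$ \emph{nondegenerate} if $\dim\Ko=2$. This property does not depend on $\alpha$, $\beta$ or $\mu$, because changing them conjugates $D$ and $E$ by functions.

\emph{The rate.} If $L$ is nondegenerate, then $D''=aD_0+b$ with constants $a>0$ and $b$, and $\Phi$ depends only on $a$. By Theorem \ref{thm:main} it vanishes only at $a=1$, since other values change the metric.

The derivative of $\chi(q_{aD_0})$ at $a=1$ is nonzero. Otherwise $(D_0)_xk/k=v(x)+\tilde v(y)$ for some smooth functions $v,\tilde v$. Then $(D_0-v,\tilde v)$ would be an element of $\Ko$ outside the span of $(1,1)$ and $(D_0,E_0)$.

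Hence $\Phi\ge c(a-1)^2$ on compact sets, and $a-1$ is small. Taking $\tilde D=D_0+b$ shows that $L'-L$ is small. This is the claimed rate.

\emph{One nondegenerate generator.} For $d\ge2$ there is a smooth metric $g_0$ on $\M$ whose geodesic flow has no integral quadratic in momenta other than the constant multiples of $|\xi|^2$ \cite[Theorem 5]{KM}. It then has no nonzero linear integral either, since the square of one would be a quadratic integral. Take $L=\Delta_{g_0}=-H$, with $\mu$ the normalized volume and $k=h$.

Let $(D,E)\in\Ko$ have order at most $p$, where $p\in\{1,2\}$. Then $De^{-H}=e^{-H}E^*$. In the basis $(e_k)$ this gives, for $j\ge k$,
\[
|[H,D]_{jk}|=(\lambda_j-\lambda_k)e^{-(\lambda_j-\lambda_k)}|(E^*)_{jk}|\le|(E^*)_{jk}| .
\]
The operator $Z=[H,D+(-1)^pD^*]$ satisfies $Z^*=\pm Z$, and it differs from $2[H,D]$ by an operator of order at most $p$. Therefore
\[
\sum_{k\le N}\|Ze_k\|^2\le2\sum_{k\le N}\sum_{j\ge k}|Z_{jk}|^2=O(N\lambda_N^p).
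\]
Applying (F3) to $\hbar^{p+1}Zf(\hbar^2H)$ shows that the symbol of order $p+1$ of $Z$ vanishes. So the symbol of order $p$ of $D$ is an integral of the geodesic flow. Since $h$ is symmetric, the same holds for $E$.

Take $p=2$ first. After subtracting a multiple of $(H,H)$, we may assume that $D$ has order at most one and that $E=cH$ plus lower-order terms. The identity $D_{kk}=E_{kk}$ forces $c=0$. Now $p=1$ shows that $D$ and $E$ are functions. Then $D(x)=E(y)$ for all $x,y$, so they equal the same constant. Thus $\Delta_{g_0}$ is nondegenerate.

\emph{Openness and density.} Regard $\Fo$ as an operator between $H^1$ spaces. By \eqref{eq:fred}, $\Fo^*\Fo$ is self-adjoint and Fredholm, and by (F4) it depends continuously on $L$. So $\dim\Ko$ is upper semicontinuous, and nondegeneracy is an open condition.

Given any generator $L$, put $L_t=(1-t)\Delta_{g_0}+tL$. The operators $\Fo_t^*\Fo_t$ are real-analytic in $t$ on a neighborhood of $[0,1]$. Locally, their eigenvalues near zero are finitely many analytic functions of $t$ \cite{Kato}. So $\dim\Ko$ is constant on $[0,1]$ outside a finite set. It equals $2$ near $t=0$, and hence for all $t<1$ close to $1$. This proves density. \qed

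\end{document}
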